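# Optimal neurons for the layered Blume–Emery–Griffiths network and the depth needed to focus a pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layered feedforward network storing $\alpha N$ ternary patterns of activity $a$ in the two Hebbian couplings of the Blume–Emery–Griffiths (BEG) model is optimized over the neuron rule. The rules compared have a bounded number of states, quasi-concave transition probabilities and sustained activity. They include the BEG rule at every temperature. For $N\to\infty$ and inputs with positive fluctuation overlap, the optimal mutual information on each layer is given by a closed two-dimensional recursion. When the input shows only which sites are active, an explicit multiplier $\Lambda(a,\alpha)$ decides whether their signs can be recovered. If $\Lambda<1$, no such rule recovers them within exponentially many layers. If $\Lambda>1$, every such rule needs at least $(1-o(1))\ln N/\ln\Lambda$ layers, and the constant is best possible for all but countably many $\alpha$. As $a\to1$, the critical loading is asymptotic to $\sqrt{1-a}$, whereas the BEG rule fails above $(1-a^2)/a$.

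## 1. Introduction

Layered Hebbian networks are among the few associative memories whose dynamics can be solved at extensive loading [1, 2]. Bollé, Erichsen and Theumann [3] solved such a network with three-state neurons of the BEG type. Its couplings and its neuron rule come from an expansion of the mutual information far from the stored pattern [4]. Extremely diluted [5] and fully connected [6, 7] versions have also been studied.

Besides retrieval states, these networks have pattern-fluctuation states $Q$. In such a state the network knows the *silhouette* of a pattern, that is, its set of active sites, but not the signs on those sites. This is compared in [3] to a picture that has been located but not focused. The $Q$ states were found there to be stable at high temperature and saddle points otherwise, and the saddle points were seen to cause long transients.

We ask how much of this behavior is forced by the couplings, and how much can be changed by better neurons. Within the class of rules defined in Section 2, we find the optimal information on every layer (Theorem 1). Our main result, Theorem 2, gives the loading up to which a silhouette can be focused and the number of layers this takes. The delay grows like $\ln N$, and its optimal constant is determined outside a countable set of loadings. Near full activity, the optimal threshold exceeds that of the BEG rule by an unbounded factor (Theorem 3).

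Earlier work on layered networks optimized a threshold [2, 8, 9] or adjusted it by self-control [8, 10]. Meilijson and Ruppin [11] optimized the signal function over two iterations of a Hopfield-like network and found a slanted sigmoid. Our optimal signals have that form, a posterior mean minus a linear term, which also occurs in orthogonal message passing [12].

For estimation from matrices with independent noise entries, the optimal first-order methods are known for a bounded number of iterations [13]. Thresholds for learning one feature given others were obtained by linearization in [14]. Escape from an uninformative state in logarithmic time has been proved for particular algorithms [15, 16], and logarithmic lower bounds are known for principal component analysis with a Gaussian matrix [17].

These results do not cover Hebbian couplings, whose noise is carried from layer to layer. Here we must follow an overlap of order $N^{-1/2}$ through a growing number of layers, uniformly over rules that may be adaptive and discontinuous. We do so by proving that the normalized non-condensed overlaps contract in the $\ell^3$ norm.

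Section 2 defines the network and the class of rules. Section 3 derives the optimal recurrence relations. Section 4 treats their stationary states and the passage through the saddle point, and Section 5 concludes.

## 2. The Model

There are $N$ neurons on each layer $t=0,1,2,\dots$. Fix $0<a<1$ and $\alpha>0$, and let $p=\lceil\alpha N\rceil$. The pattern entries $\xi_i^{\mu,t}$, $\mu\le p$, are independent. They equal $\pm1$ with probability $a/2$ each, and $0$ otherwise. The variables
$$
x=\frac{\xi}{\sqrt a},\qquad y=\frac{\xi^2-a}{\sqrt{a(1-a)}}
$$
are centered, uncorrelated and of unit variance. Up to constant factors, the couplings of [3] are
$$
J_{ij}^t=\frac1N\sum_\mu x_i^{\mu,t+1}x_j^{\mu,t},\qquad
K_{ij}^t=\frac1N\sum_\mu y_i^{\mu,t+1}y_j^{\mu,t}.
$$
A neuron in state $\sigma$ sends a signal $f_t(\sigma)$ through $J^t$ and a signal $g_t(\sigma)$ through $K^t$. The overlaps and the local fields are
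$$
m^{\mu,t}=\frac1N\sum_jx_j^{\mu,t}f_t(\sigma_j^t),\qquad
l^{\mu,t}=\frac1N\sum_jy_j^{\mu,t}g_t(\sigma_j^t),
$$
$$
h_i^{t+1}=\sum_\mu x_i^{\mu,t+1}m^{\mu,t},\qquad
\theta_i^{t+1}=\sum_\mu y_i^{\mu,t+1}l^{\mu,t}.
$$

Let $\mathcal F_t$ be the history of all patterns and states up to layer $t$. A rule is **admissible** if the following two conditions hold for some $B$ independent of $N$.

**(A1)** There are at most $B$ states. Given $\mathcal F_t$ and the patterns on layer $t+1$, the neurons on that layer choose their states independently, with probabilities $P_{t+1}(k\mid h_i^{t+1},\theta_i^{t+1})$. Each function $P_{t+1}(k\mid\cdot)$ is Borel and quasi-concave, meaning that its superlevel sets are convex. These functions may depend on $\mathcal F_t$.

**(A2)** For $t\ge1$, the signal functions $f_t,g_t$ may depend on $\mathcal F_t$. They are bounded in absolute value by $B$, and
$$
\frac1N\sum_if_t(\sigma_i^t)^2=\frac1N\sum_ig_t(\sigma_i^t)^2=1 .
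$$

The next layer can undo this normalization, so (A2) only bounds the ratio of the peak signal to the root mean square signal. It is a condition of sustained activity. Non-monotonic responses are allowed, as are thresholds and temperatures that adapt to the past.

The BEG rule has $P(k\mid h,\theta)\propto e^{\beta(kh+k^2\theta)}$ for $k=0,\pm1$, after rescaling the fields, with $f\propto\sigma$ and $g\propto\sigma^2$. These probabilities are log-concave, so they and their zero-temperature limits are quasi-concave. To check (A2), note that given $\mathcal F_t$ the field $\theta$ is centered and $E\theta^4\le C(a)(E\theta^2)^2$. Hence $\theta\ge0$ with probability at least $c(a)>0$, and the neuron is then active with probability at least $2/3$. So (A2) fails on a given layer with probability at most $e^{-cN}$. On that event we replace both signals by $1$, which affects none of the statements below.

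Our constructions use only **self-controlled** rules, named after [10]. The state of a neuron is then the cell of a fixed finite rectangular grid that contains $(h,\theta)$. The signal functions are determined by the histogram of states on the same layer. Such a rule is deterministic, is the same for all $t$ and $N$, and uses no knowledge of the patterns.

The **cue** consists of states $\sigma_i^0$, drawn independently from the $\xi_i^{1,0}$ through a fixed finite channel, and fixed signals with $Ef_0^2=Eg_0^2=1$. We put
$$
s_0=(Exf_0)^2/\alpha,\qquad r_0=(Eyg_0)^2/\alpha .
$$
For a **silhouette cue** the channel sees only $(\xi_i^{1,0})^2$, so $s_0=0$. For the **exact silhouette**, $g_0=y$ and $f_0$ is an independent fair sign, so $r_0=1/\alpha$.

Performance is measured on the empirical distribution of the pairs $(\sigma_i^t,\xi_i^{1,t})$, $i\le N$. Its mutual information $I^t=I(\sigma;\xi)$ is the quantity used in [3]. The information about the signs is
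$$
I^t_{\rm sign}=I(\sigma;\xi\mid\xi^2).
$$
Both are unchanged by a global reversal of the pattern, which a silhouette cannot determine.

Below, *with high probability* means with probability tending to one as $N\to\infty$. The positive constants $C,c$ may depend on $a$, $\alpha$, $B$, the cue and any fixed tolerances, but not on $N$ or $t$. Pairs are ordered componentwise.

## 3. Dynamics: Optimal Recurrence Relations

We first optimize the rule for Gaussian fields,
$$
H=\sqrt s\,x+z,\qquad \Theta=\sqrt r\,y+w,
$$
where $z,w$ are standard Gaussians, independent of each other and of $\xi$. Set
$$
\mathcal I(s,r)=I(\xi;H,\Theta),\qquad \mathcal I_{\rm sign}(s)=I(\xi;H,\Theta\mid\xi^2).
$$
Both are continuous and nondecreasing, and $\mathcal I_{\rm sign}(s)$ vanishes only at $s=0$. For a nonzero square-integrable function $\varphi$ of $(H,\Theta)$, possibly randomized, define
$$
\mathcal R_1(\varphi)=\frac{(Ex\varphi)^2}{\alpha E\varphi^2+(Ez\varphi)^2},\qquad
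\mathcal R_2(\varphi)=\frac{(Ey\varphi)^2}{\alpha E\varphi^2+(Ew\varphi)^2}. \tag{1}
$$
Written for the signal-to-noise ratios, the recursion of [3] is $(s,r)\mapsto(\mathcal R_1(\sigma),\mathcal R_2(\sigma^2))$.

Let $\hat x,\hat y$ be the conditional means of $x,y$ given $(H,\Theta)$, and let
$$
M_1(s,r)=E(x-\hat x)^2,\qquad M_2(s,r)=E(y-\hat y)^2 .
$$
The optimal map $\Psi=(\Psi_1,\Psi_2)$ is
$$
\Psi_1=\frac1\alpha\left[1-\frac{(1+\alpha)M_1}{1+\alpha-sM_1}\right],\qquad
\Psi_2=\frac1\alpha\left[1-\frac{(1+\alpha)M_2}{1+\alpha-rM_2}\right]. \tag{2}
$$

**Lemma 1.**

(a) *The supremum of $\mathcal R_j$ is $\Psi_j(s,r)$. When positive, the two suprema are attained at*
$$
\hat x-\frac{\sqrt s\,M_1}{1+\alpha}H\qquad\text{and}\qquad \hat y-\frac{\sqrt r\,M_2}{1+\alpha}\Theta. \tag{3}
$$

(b) *The map $\Psi$ is continuous and nondecreasing. If $\Psi'$ is the map at loading $\alpha'>\alpha$, then*
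$$
\Psi'\le\frac{1+\alpha}{1+\alpha'}\,\Psi. \tag{4}
$$

(c) *The ratio $\Psi_1(s,r)/s$ extends continuously to $s=0$, with value*
$$
\lambda(r)=\frac1{1+\alpha}+\frac{1-a}{a\alpha}\bigl(1-M_2(0,r)\bigr). \tag{5}
$$

*Proof.* (a) Averaging over the randomization does not increase $E\varphi^2$ and preserves the other terms, so we may take $\varphi$ deterministic. Let $\zeta=E[z\mid H,\Theta]=H-\sqrt s\,\hat x$. Then
$$
E\hat x^2=1-M_1,\qquad E\hat x\zeta=\sqrt sM_1,\qquad E\zeta^2=1-sM_1 .
$$
The Cauchy–Schwarz inequality for the positive operator $\alpha+\zeta\otimes\zeta$ on $L^2$ gives
$$
\sup\mathcal R_1=\langle\hat x,(\alpha+\zeta\otimes\zeta)^{-1}\hat x\rangle
=\frac1\alpha\left[E\hat x^2-\frac{(E\hat x\zeta)^2}{\alpha+E\zeta^2}\right]=\Psi_1 .
$$
The maximizer $(\alpha+\zeta\otimes\zeta)^{-1}\hat x$ is a positive multiple of the first function in (3). The second channel is treated identically.

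(b) Suppose the fields $(H',\Theta')$ have ratios $(s',r')\ge(s,r)$. Rescaling them and adding independent Gaussian noise produces fields with ratios $(s,r)$. Let $\kappa\le1$ be the correlation between the original noise $z'$ and the new noise $z$. Every function $\varphi$ of the new fields satisfies $Ez'\varphi=\kappa Ez\varphi$, and similarly for $w$. Its ratios (1) are therefore at least as large when it is regarded as a randomized function of $(H',\Theta')$. This proves monotonicity.

Continuity follows from that of $M_1,M_2$, since the denominators in (2) are at least $\alpha$. Inequality (4) follows from (1), because $(Ez\varphi)^2$ and $(Ew\varphi)^2$ are at most $E\varphi^2$.

(c) Bayes' formula gives
$$
\hat x=a^{-1/2}\tanh\bigl(\sqrt{s/a}\,H\bigr)\,P(\xi\ne0\mid H,\Theta).
$$
Thus $\hat x/\sqrt s$ is bounded by $|H|/a$ and extends continuously to $s=0$. There it equals $z\,\omega(\Theta)$, with $\omega=E[x^2\mid\Theta]$. Since $x^2=1+\sqrt{(1-a)/a}\,y$, the variable $\omega$ has mean $1$ and variance
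$$
V=\frac{1-a}{a}\bigl(1-M_2(0,r)\bigr).
$$
By dominated convergence, $(1-M_1)/s$ extends continuously with value $1+V$. Substitution in (2) gives (5). ∎

We also need the small-signal gain of a given response. Write $H=ux+z$, and let $\bar\varphi(H,\Theta)$ be the mean of $\varphi$ given the fields. Integrating the derivative of its Gaussian average between $\pm u/\sqrt a$ gives
$$
\frac{Ex\varphi}{u}=\frac12\int_{-1}^1E\bigl[z\,\bar\varphi(z+\eta u/\sqrt a,\Theta)\bigm|\xi\ne0\bigr]\,d\eta .
$$
Gaussian averages of bounded functions have bounded derivatives. Hence, uniformly over $|\varphi|\le B$ with $E\varphi^2$ bounded below,
$$
\frac{\mathcal R_1(\varphi)}{u^2}=\Gamma(\varphi)+O(|u|),\qquad
\Gamma(\varphi)=\frac{e_1^2}{\alpha E\varphi^2+(ae_1+(1-a)e_0)^2}. \tag{6}
$$
Here $e_j=E[z\varphi\mid\xi^2=j]$, and $\Gamma$ is evaluated at $u=0$.

For $\varphi_0=z\,(\omega-1/(1+\alpha))$ one finds $e_1=V+\alpha/(1+\alpha)$, and the denominator of $\Gamma$ equals $\alpha e_1$. Thus $\Gamma(\varphi_0)=\lambda(r)$. This response has negative gain on sites that are very likely to be inactive.

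We now return to the finite network. Define
$$
\Delta_t^2=\sum_{\mu>1}(m^{\mu,t})^2,\quad \Omega_t^2=\sum_{\mu>1}(l^{\mu,t})^2,\quad
u_t=\frac{m^{1,t}}{\Delta_t},\quad v_t=\frac{l^{1,t}}{\Omega_t}.
$$
The unit vectors $\hat{\mathbf m}=(m^{\mu,t}/\Delta_t)_{\mu>1}$ and $\hat{\mathbf l}=(l^{\mu,t}/\Omega_t)_{\mu>1}$ describe the noise. We measure its concentration on a few patterns by
$$
d_t=\max(\|\hat{\mathbf m}\|_3,\|\hat{\mathbf l}\|_3).
$$
Let $E_*$ denote expectation in the Gaussian model in which $\sigma$ is drawn from $P_{t+1}$ with fields $(\Delta_t(u_tx+z),\Omega_t(v_ty+w))$. Signal functions are held fixed under $E_*$.

**Lemma 2.** *Consider an admissible rule with $\Delta_t,\Omega_t>0$. Write $d=d_t$, and let $\delta\in[N^{-1/2},1]$ be $\mathcal F_t$-measurable. Given $\mathcal F_t$, the following hold with probability at least $1-Ce^{-cN\delta^2}$.*

(a) *The empirical law of $(\sigma_i^{t+1},\xi_i^{1,t+1})$ is within $C(\delta+d^3)$ of its law in the Gaussian model.*

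(b) *For all $f$ with $|f|\le B$, put $\chi=E_*zf(\sigma)$ and $\mathbf n=(N^{-1}\sum_ix_i^{\mu,t+1}f(\sigma_i^{t+1}))_{\mu>1}$. Then*
$$
\bigl|\,\|\mathbf n\|_2^2-\alpha E_*f^2-\chi^2\bigr|\le C(\delta+d^{2/3}), \tag{7}
$$
$$
\|\mathbf n\|_3\le|\chi|\,d+C(d^{10/9}+\delta+N^{-1/6}). \tag{8}
$$
*The same holds with $(y,w)$ in place of $(x,z)$.*

*Proof.* We use Bentkus's Berry–Esseen theorem in the form of Raič [18, Theorem 1.1]. Suppose a sum of independent centered vectors $Y_\mu\in\mathbb R^n$ has identity covariance, and let $\mathcal L=\sum E|Y_\mu|^3$. Then its probability of lying in any measurable convex set differs from the standard Gaussian probability by at most $(42n^{1/4}+16)\mathcal L$.

We need two consequences for $n\le3$. Let $P$ be quasi-concave with values in $[0,1]$. Integration over its level sets shows that the error in $EP$ is at most $C\mathcal L$. If $G$ is one coordinate of the sum, the error in $E[GP]$ is at most $C\sqrt{\mathcal L}$. Indeed,
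$$
E[GP]=\int_0^\infty\bigl(E[P1_{G>\eta}]-E[P1_{G<-\eta}]\bigr)d\eta .
$$
Both functions under the expectations are quasi-concave. With Chebyshev's inequality, the error in the integrand is at most $C\min(\mathcal L,\eta^{-2})$.

*One site.* Given $\mathcal F_t$, the sites on layer $t+1$ are independent and identically distributed. At one site put
$$
\mathbf X=(x^\mu)_{\mu>1},\qquad Z=\hat{\mathbf m}\cdot\mathbf X,\qquad W=\sum_{\mu>1}\hat l_\mu y^\mu .
$$
Since $Exy=0$, the vector $(Z,W)$ has identity covariance. It is independent of $\xi^1$ and has $\mathcal L\le Cd^3$. Thus the law of $\sigma$ given $\xi^1$ is within $Cd^3$ of the Gaussian one. Hoeffding's inequality proves (a).

*The mean of $\mathbf n$.* Let $\mathbf b=E[\mathbf Xf(\sigma)]$ and $\mathbf e=\mathbf b-\chi\hat{\mathbf m}$. Bessel's inequality gives $\|\mathbf b\|_2\le B$. We claim that
$$
\|\mathbf e\|_\infty\le Cd^2,\qquad\|\mathbf e\|_2\le Cd^{2/3},\qquad\|\mathbf e\|_3\le Cd^{10/9}. \tag{9}
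$$
We may assume $d\le1/2$. Condition on $\xi^1$ and $\xi^\mu$. The remaining part of $(Z,W)$ has covariance $\mathrm{diag}(1-\hat m_\mu^2,1-\hat l_\mu^2)$. Replacing it by a Gaussian with that covariance costs $O(d^3)$. Changing the covariance to the identity costs $O(d^2)$ in total variation. Hence
$$
E[f\mid\xi^1,\xi^\mu]=\Phi(u_tx^1+\hat m_\mu x^\mu,\;v_ty^1+\hat l_\mu y^\mu)+O(d^2),
$$
where $\Phi$ is the Gaussian average of a bounded function. Expand $\Phi$ to first order in $\hat m_\mu,\hat l_\mu$, multiply by $x^\mu$, and average. This gives $b_\mu=\hat m_\mu E\partial_1\Phi+O(d^2)$. Since $E\partial_1\Phi=\chi$, the first bound in (9) follows.

Next, $\mathbf e\cdot\hat{\mathbf m}=E[Zf]-\chi=O(d^{3/2})$. Let $\mathbf e^\perp$ be the part of $\mathbf e$ orthogonal to $\hat{\mathbf m}$. It also satisfies $\|\mathbf e^\perp\|_\infty\le Cd^2$. If it is nonzero, put $G=\mathbf e^\perp\cdot\mathbf X/\|\mathbf e^\perp\|_2$. The vector $(Z,W,G)$ has identity covariance and
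$$
\mathcal L\le C\bigl(d^3+d^2/\|\mathbf e^\perp\|_2\bigr).
$$
The Gaussian value of $E[Gf]$ is zero, while its true value is $\|\mathbf e^\perp\|_2$. Therefore $\|\mathbf e^\perp\|_2^2\le C\mathcal L$, which gives the second bound in (9). The third follows from $\|\mathbf e\|_3^3\le\|\mathbf e\|_2^2\|\mathbf e\|_\infty$.

*The fluctuation in $\ell^2$.* Fix $f$. Write $\mathbf n=\mathbf b+\bar{\mathbf U}$, where $\bar{\mathbf U}$ is the average of the independent centered vectors $\mathbf U_i=\mathbf X_if(\sigma_i)-\mathbf b$. Since $\mathbf X$ is sub-Gaussian and $f$ is bounded,
$$
Ee^{\nu\cdot\mathbf U_i}\le e^{C\|\nu\|_2^2}\quad\text{for every vector }\nu. \tag{10}
$$
Each estimate that follows fails with probability at most $Ce^{-cN\delta^2}$. By (10), $|\mathbf b\cdot\bar{\mathbf U}|\le\delta$. The variables $\|\mathbf U_i\|_2^2/N$ are bounded and have mean $\alpha E_*f^2+O(d^3+N^{-1/2})$. Their average is within $\delta$ of this mean.

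For $Y=\sum_{i\ne j}\mathbf U_i\cdot\mathbf U_j$ we use standard decoupling [19]. Let $\mathbf U_A=\sum_{i\in A}\mathbf U_i$. Then $Y$ is the average of $4\mathbf U_A\cdot\mathbf U_{A^c}$ over all sets $A$ of sites. Let $\mathbf G$ be a standard Gaussian vector in $\mathbb R^{p-1}$. Jensen's inequality and two applications of (10) give, for $|\gamma|\le c/N$,
$$
Ee^{\gamma Y}\le\max_AEe^{CN\gamma^2\|\mathbf U_A\|_2^2}\le Ee^{CN^2\gamma^2\|\mathbf G\|_2^2}\le e^{CN^3\gamma^2}.
$$
Taking $\gamma=\pm c\delta/N$ with $c$ small gives $|Y|\le\delta N^2$. Together with (9), these estimates prove (7).

*The fluctuation in $\ell^3$.* There are at most $(ep/k)^k$ sets of $k$ coordinates, and the unit sphere on each has a $1/2$-net of size at most $5^k$. By (10) and a union bound, every restriction of $\bar{\mathbf U}$ to $k$ coordinates has Euclidean norm at most
$$
C\bigl(\sqrt{k\ln(ep/k)/N}+\delta\bigr),
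$$
simultaneously for all $k$. The $k$th largest absolute coordinate is therefore at most $C(\sqrt{\ln(ep/k)/N}+\delta/\sqrt k)$. Summing cubes gives $\|\bar{\mathbf U}\|_3\le C(N^{-1/6}+\delta)$. With (9), this proves (8).

Finally, $\bar{\mathbf U}$ is linear in $f$, and the expression inside the absolute value in (7) is a quadratic form in $f$. Applying the estimates to indicators of single states and of pairs of states makes them simultaneous in $f$. The argument for $(y,w)$ is the same. ∎

Apply the lemma to the actual signals $f=f_{t+1}$ and $g=g_{t+1}$. By (A2), $E_*f^2=1+O(\delta+d_t^3)$. Given $\varepsilon>0$, if $\delta$ and $d_t$ are small enough, then
$$
u_{t+1}=(1+\varepsilon')\frac{E_*xf}{\sqrt{\alpha E_*f^2+\chi^2}}+O(\delta+d_t^3),\qquad|\varepsilon'|\le\varepsilon. \tag{11}
$$
The corresponding formula holds for $v_{t+1}$. The suprema in Lemma 1 do not depend on the signs of $u_t,v_t$, so
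$$
\begin{aligned}
|u_{t+1}|&\le(1+\varepsilon)\Psi_1(u_t^2,v_t^2)^{1/2}+C(\delta+d_t^3),\\
|v_{t+1}|&\le(1+\varepsilon)\Psi_2(u_t^2,v_t^2)^{1/2}+C(\delta+d_t^3).
\end{aligned}\tag{12}
$$
Data processing, and uniform continuity of information on a finite alphabet, give
$$
I^{t+1}\le\mathcal I(u_t^2,v_t^2)+\varepsilon,\qquad I^{t+1}_{\rm sign}\le\mathcal I_{\rm sign}(u_t^2)+\varepsilon. \tag{13}
$$

Since $\chi^2\le E_*f^2$, we have $|\chi|/\sqrt{\alpha E_*f^2+\chi^2}\le(1+\alpha)^{-1/2}$. Dividing (8) by $\|\mathbf n\|_2$ therefore gives, for small $\delta$ and $d_t$,
$$
d_{t+1}\le(1+\alpha)^{-1/4}d_t+C(\delta+N^{-1/6}).
$$
This contraction holds whatever the rule.

On layer $0$ the fluctuation estimates apply with $\mathbf b=0$. They give $\Delta_0^2,\Omega_0^2=\alpha+O(\delta)$ and $d_0\le C(\delta+N^{-1/6})$. Also $|u_0|=\sqrt{s_0}+O(\delta)$ and $|v_0|=\sqrt{r_0}+O(\delta)$. By induction, for small $\delta$ and large $N$, relations (11)–(13) and
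$$
d_t\le C(\delta+N^{-1/6}) \tag{14}
$$
hold for all $t\le T$, except with probability $C(T+1)e^{-cN\delta^2}$. A small constant $\delta$ thus controls exponentially many layers.

The next lemma shows that these bounds can be approached without knowing the overlaps. Let $\mathcal K$ be the compact set of parameters $(m,\Delta,l,\Omega)$ with
$$
|m|\le2,\qquad \Delta^2,\Omega^2\in[\alpha/2,\,2(1+\alpha)],\qquad v_{\min}\Omega\le l\le2,
$$
where $v_{\min}>0$. On the events above, $(m^{1,t},\Delta_t,l^{1,t},\Omega_t)$ belongs to $\mathcal K$ whenever $v_t\ge v_{\min}$.

**Lemma 3.** *For all $\varepsilon,v_{\min}>0$ there is an admissible self-controlled rule with the following property. Suppose the parameters of layer $t$ lie in $\mathcal K$, and $\delta,d_t$ are small enough. Then, on the event of Lemma 2,*
$$
\begin{aligned}
|u_{t+1}|&\ge(1-\varepsilon)\Psi_1(u_t^2,v_t^2)^{1/2}-C(\delta+d_t^3),\\
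v_{t+1}&\ge(1-\varepsilon)\Psi_2(u_t^2,v_t^2)^{1/2}-C(\delta+d_t^3),
\end{aligned}\tag{15}
$$
$$
I^{t+1}\ge\mathcal I(u_t^2,v_t^2)-\varepsilon,\qquad I^{t+1}_{\rm sign}\ge\mathcal I_{\rm sign}(u_t^2)-\varepsilon. \tag{16}
$$

*Proof.* Replacing $m$ by $-m$ changes neither the Gaussian law of $(h,\theta)$, nor the ratios (1), nor $Eyg$. We therefore identify these two parameter points. Use nested dyadic grids that generate the Borel sets, with grid lines extended to infinity so that all cells are convex.

Fix a point of $\mathcal K$, with $u=m/\Delta$. Approximate the functions (3) in $L^2$ by step functions of $(h,\theta)$ on a grid. If $u=0$, use $\varphi_0$ in place of the first function. We obtain $f,g$ such that
$$
\mathcal R_1(f)/u^2>(1-\varepsilon)\Psi_1/u^2,\qquad \mathcal R_2(g)>(1-\varepsilon)\Psi_2,\qquad Eyg>0. \tag{17}
$$
At $u=0$, the first inequality means $\Gamma(f)>(1-\varepsilon)\lambda$. By Lemma 1(c) and the integral formula preceding (6), all terms are continuous in the parameters. So (17) holds in a neighborhood of the point. Choose a finite cover of $\mathcal K$ by such neighborhoods. There is a radius $\varrho>0$ such that every ball of radius $\varrho$ in $\mathcal K$ lies in one of them.

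The Gaussian law of $(h,\theta)$ determines the parameters. Indeed,
$$
\Delta^2=2\lim_{\gamma\to\infty}\gamma^{-2}\ln Ee^{\gamma h},\qquad m^2=Eh^2-\Delta^2,
$$
and likewise for $\Omega$ and $l>0$. By compactness there are a grid and an $\eta>0$ such that points at distance at least $\varrho$ have cell distributions at distance at least $3\eta$. Refine the grid so that all the chosen step functions are constant on its cells. By Dini's theorem, a further refinement makes the loss in both informations smaller than $\varepsilon/2$ throughout $\mathcal K$.

Given the histogram, the rule selects a point of $\mathcal K$ whose cell distribution is within $\eta$ of it. It takes the pair $f,g$ belonging to a neighborhood that contains the $\varrho$-ball around this point, and normalizes the pair as in (A2). If there is no such point, it sends the signals $1$. All cell probabilities are bounded below on $\mathcal K$, so for small $\eta$ the normalized signals are bounded.

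By Lemma 2(a), the histogram is within $\eta$ of the cell distribution of the true parameters. These therefore lie in the selected ball, and (17) applies. Now (11), with a smaller tolerance, gives (15), and Lemma 2(a) gives (16). ∎

**Theorem 1.** *Fix a cue, a depth $L$ and $\varepsilon>0$. Define*
$$
(s_{t+1},r_{t+1})=\Psi(s_t,r_t). \tag{18}
$$
*For every admissible rule, with high probability, $I^{t+1}\le\mathcal I(s_t,r_t)+\varepsilon$ for all $t\le L$. If $Eyg_0>0$, there is a self-controlled rule for which, with high probability, $I^{t+1}\ge\mathcal I(s_t,r_t)-\varepsilon$ for all $t\le L$.*

*Proof.* Take $\delta=N^{-1/6}$. Since $\Psi$ is continuous and nondecreasing, induction in (12) gives, in probability,
$$
u_t^2\le s_t+o(1),\qquad v_t^2\le r_t+o(1) \tag{19}
$$
for every fixed $t$. The upper bound follows from (13).

If $Eyg_0>0$, then every $r_t$ is positive, as the choice $\varphi=\Theta$ in (1) shows. Apply Lemma 3 with $v_{\min}=\frac12\min_{t\le L}\sqrt{r_t}$ and a sufficiently small tolerance. Induction in (15), followed by (16), gives the lower bound. ∎

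## 4. Stationary states and flow past the saddle point

The line $s=0$ is invariant under (18). Let $r_Q$ be the largest solution of
$$
r=\Psi_2(0,r).
$$
Since $\Psi_2\le1/\alpha$, the orbit of the exact silhouette decreases to $(0,r_Q)$, and it lies above the orbit of every other silhouette cue. Moreover, $\Psi_2(0,r)<r$ for all $r>r_Q$. The point $(0,r_Q)$ is the optimal $Q$ state, with information $I_Q=\mathcal I(0,r_Q)$. Its multiplier in the direction of the signs is
$$
\boxed{\;\Lambda=\frac1{1+\alpha}+\frac{1-a}{a\alpha}\bigl(1-M_2(0,r_Q)\bigr).\;} \tag{20}
$$
By (4), $r_Q$ is nonincreasing in $\alpha$, so $\Lambda$ is strictly decreasing. We define the capacities for keeping and for focusing a silhouette by
$$
\alpha_Q=\sup\{\alpha:r_Q>0\},\qquad\alpha_F=\sup\{\alpha:\Lambda>1\}.
$$
Since $\lambda(0)<1$, we have $\alpha_F\le\alpha_Q$.

Suppose $\Lambda>1$. For all sufficiently small $s>0$ and all $r\ge r_Q$, we have $\Psi_1(s,r)>s$. The orbit of $(s,r_Q)$ therefore increases to a fixed point $(s_R,r_R)$. By monotonicity, this is the least point with positive first coordinate and second coordinate at least $r_Q$ that is mapped below itself. It is the retrieval state reached from the silhouette, and we write $I_R=\mathcal I(s_R,r_R)$. This characterization and (4) show that $(s_R,r_R)$ is nonincreasing in $\alpha$.

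Call $\alpha$ **regular** if $r_Q$ is continuous at $\alpha$ and, when $\Lambda>1$, so is $(s_R,r_R)$. By monotonicity, all but countably many loadings are regular.

**Theorem 2.** *Fix $\varepsilon>0$. The following statements hold with high probability, for suitable constants $t_0$ and $c>0$.*

(a) *Take any admissible rule and any silhouette cue. If $\Lambda<1$, put $T_N=e^{cN}$. If $\Lambda\ge1$, put $T_N=\tau\ln N$, where $\tau>0$ is fixed and $\tau\ln\Lambda<1$. Then*
$$
I^t_{\rm sign}\le\varepsilon\quad(1\le t\le T_N),\qquad I^t\le I_Q+\varepsilon\quad(t_0\le t\le T_N).
$$

(b) *If $\Lambda>1$ and $\alpha$ is regular, every admissible rule with a silhouette cue satisfies $I^t\le I_R+\varepsilon$ for $t_0\le t\le e^{cN}$.*

(c) *Let $\alpha$ be regular with $r_Q>0$, and start from the exact silhouette. Some self-controlled rule satisfies $I^t\ge I_Q-\varepsilon$ for $1\le t\le e^{cN}$. If $\Lambda>1$ and $\tau\ln\Lambda>1$, the rule can be chosen so that also*
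$$
I^t\ge I_R-\varepsilon,\qquad I^t_{\rm sign}\ge\mathcal I_{\rm sign}(s_R)-\varepsilon\qquad(\tau\ln N\le t\le e^{cN}).
$$

For regular $\alpha<\alpha_F$, the optimal information at depth $\tau\ln N$ thus jumps from $I_Q$ to $I_R$ at $\tau=1/\ln\Lambda$.

*Proof of (a) and (b).* Call $(\bar s,\bar r)$ a *barrier* if both coordinates of $\Psi(\bar s,\bar r)$ are strictly smaller than those of $(\bar s,\bar r)$. Use (12) with a small tolerance and a small constant $\delta$. It shows that once $(u_t^2,v_t^2)$ is below a barrier, it stays below up to layer $e^{cN}$, with high probability. By (19), a network with a silhouette cue is below any given point with $\bar s>0$ and $\bar r>r_Q$ after a bounded number of layers.

Choose $\bar r>r_Q$ close to $r_Q$. Then choose $\bar s>0$ so small that $\Psi_2(\bar s,\bar r)<\bar r$. For any prescribed $\Lambda_1>\Lambda$, Lemma 1(c) lets us also arrange that
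$$
\Psi_1(s,\bar r)\le\Lambda_1s\qquad(0\le s\le\bar s).
$$
If $\Lambda<1$, take $\Lambda_1<1$. Then $(\bar s,\bar r)$ is a barrier arbitrarily close to $(0,r_Q)$, and (a) follows from (13) and (19).

If $\Lambda\ge1$, take $\Lambda<\Lambda_1<\Lambda_2$ with $\tau\ln\Lambda_2<1$, and use $\delta=N^{-1/2}\ln N$. By (14), the additive error in (12) is $O(N^{-1/2}\ln N)$. Since $\Psi_1\le Cs$ on bounded sets, $u_t$ is of this order on any bounded number of initial layers. After those layers, as long as $u_t^2\le\bar s$, the bound $v_t^2\le\bar r$ is preserved and
$$
|u_{t+1}|\le\sqrt{\Lambda_2}\,|u_t|+CN^{-1/2}\ln N .
$$
Consequently $u_t^2\le C\Lambda_2^t(\ln N)^2/N$. This tends to zero uniformly for $t\le\tau\ln N$, so the condition $u_t^2\le\bar s$ persists. Now (13) completes (a).

For (b), let $(\bar s,\bar r)$ be the retrieval state at a slightly smaller loading. By (4) it is a barrier at loading $\alpha$. It has $\bar r\ge r_Q$, and hence $\bar r>\Psi_2(\bar s,\bar r)\ge r_Q$. By regularity it is arbitrarily close to $(s_R,r_R)$. Apply (13).

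*Proof of (c).* Take $\alpha'>\alpha$ close to $\alpha$, and let primes denote quantities at loading $\alpha'$. By regularity, $r_Q'>0$ and $I_Q'$ is close to $I_Q$. For the second assertion we also arrange that $\tau\ln\Lambda'>1$ and that $(s_R',r_R')$ is close to $(s_R,r_R)$.

Use Lemma 3 with $v_{\min}=\sqrt{r_Q'}$. If its tolerance is small enough, (4) and (15) give, for some $\kappa>0$,
$$
\begin{aligned}
|u_{t+1}|&\ge(1+\kappa)\Psi_1'(u_t^2,v_t^2)^{1/2}-C(\delta+d_t^3),\\
v_{t+1}&\ge(1+\kappa)\Psi_2'(u_t^2,v_t^2)^{1/2}-C(\delta+d_t^3).
\end{aligned}\tag{21}
$$
Initially $v_0\to\alpha^{-1/2}>v_{\min}$. With a small constant $\delta$, the second inequality preserves $v_t\ge v_{\min}$ up to layer $e^{cN}$. By (16), this proves the first assertion.

For the second, choose $\Lambda_1<\Lambda'$ with $\tau\ln\Lambda_1>1$. Choose a small $s_*\in(0,1)$ such that $\Psi_1'(s,r_Q')\ge\Lambda_1s$ for $s\le s_*$. The estimates with $\delta=N^{-1/6}$ hold with high probability on the first $N$ layers. We stop the process if they fail. Until then, the parameters lie in $\mathcal K$ and $d_t^3\le CN^{-1/2}$. The escape proceeds through a fluctuation followed by exponential growth, as in [15, 16].

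*The initial fluctuation.* Fix a large $A\ge1$. Condition on $\mathcal F_t$ and on all states on layer $t+1$. This fixes $f_{t+1}$ and leaves the $x_i^{1,t+1}$ independent. Every cell has probability bounded below given each value of $\xi^1$, by the one-site estimate in Lemma 2. By Bayes' formula, each $x_i^{1,t+1}$ therefore has conditional variance bounded below.

By (A2), $\sqrt N\,m^{1,t+1}$ is then a sum of independent terms of size $O(N^{-1/2})$, with total variance between two positive constants. Whatever its mean, the Berry–Esseen theorem shows that its absolute value exceeds $A\sqrt{2(1+\alpha)}$ with probability at least $c(A)>0$. Hence $|u_t|\ge A/\sqrt N$ occurs within $k$ layers, except with probability $(1-c(A))^k+o(1)$.

*Growth.* While $A^2/N\le u_t^2\le s_*$, apply (21) with $\delta=c_1|u_t|$. For $c_1$ small and then $A$ large, the error is at most $\kappa|u_t|$. Thus $u_{t+1}^2\ge\Lambda_1u_t^2$, except with conditional probability $Ce^{-cNu_t^2}$. The probability of any failure during this stage is at most
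$$
C\sum_{j\ge0}\exp(-cA^2\Lambda_1^j),
$$
which tends to zero as $A\to\infty$. Without a failure, $u_t^2$ reaches $s_*$ within $\lceil\ln N/\ln\Lambda_1\rceil$ further layers.

*Saturation.* With a small constant $\delta$, (21) implies
$$
(u_{t+1}^2,v_{t+1}^2)\ge\Psi'(u_t^2,v_t^2)\quad\text{whenever}\quad(u_t^2,v_t^2)\ge(s_*,r_Q'),
$$
up to layer $e^{cN}$. The network therefore stays above the increasing orbit of $(s_*,r_Q')$ under $\Psi'$. That orbit comes as close as required to $(s_R',r_R')$ in a bounded number of steps.

The three stages take at most $\ln N/\ln\Lambda_1+O(1)$ layers, which is less than $\tau\ln N$ for large $N$. Apply (16), and let $N$, then $k$, then $A$ tend to infinity. ∎

We now compare the optimum with more restricted neurons. Call a rule **monotone** if its mean signal $\sum_kf_t(k)P_t(k\mid h,\theta)$ is nondecreasing in $h$ on every layer $t\ge1$. Call it **three-level** if each such $f_t$ takes only the values $0,\pm1$ before normalization. The BEG rule has both properties at every temperature.

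**Theorem 3.**

(a) *For every $a$, $\alpha_F^2/(1+\alpha_F)\le(1-a)/a$. As $a\to1$,*
$$
\alpha_F\sim\sqrt{1-a},\qquad\alpha_Q\to\infty .
$$

(b) *Define*
$$
\alpha_{\rm mon}=\frac{1-a^2}{a},\qquad
\alpha_3=\frac{1-a^2}{a}+2(1-a)\sqrt{2\ln\frac2{1-a}}\,.
$$
*Take an admissible monotone rule with $\alpha>\alpha_{\rm mon}$, or an admissible three-level rule with $a\ge1/2$ and $\alpha>\alpha_3$. For every silhouette cue and $\varepsilon>0$ there is $c>0$ such that, with high probability, $I^t_{\rm sign}\le\varepsilon$ for $1\le t\le e^{cN}$.*

*Proof.* (a) By (20), $\Lambda>1$ is equivalent to
$$
\frac{\alpha^2}{1+\alpha}<\frac{1-a}{a}\bigl(1-M_2(0,r_Q)\bigr). \tag{22}
$$
This proves the first claim. The two values of $y$ differ by $\ell=(a(1-a))^{-1/2}$. Deciding between them at the midpoint gives
$$
M_2(0,r)\le\ell^2e^{-r\ell^2/8}.
$$
For fixed $r,\alpha>0$ it follows that $\Psi_2(0,r)\to1/\alpha$ as $a\to1$. Hence $r_Q\ge1/(2\alpha)$ for $a$ close to one, and $\alpha_Q\to\infty$. Taking $\alpha=1$ and using monotonicity, we get $r_Q\ge1/2$ for all $\alpha\le1$. So $M_2(0,r_Q)\to0$ uniformly in that range, and (22) gives the asymptotics of $\alpha_F$.

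(b) Write $\bar a=1-a$ and $\chi=ae_1+\bar ae_0$, and let $\alpha_*$ be the threshold for the class considered. It suffices to show that, at $u=0$, every response in the class satisfies
$$
e_1^2-\chi^2\le\alpha_*E\varphi^2. \tag{23}
$$
Indeed, (23) and $\chi^2\le E\varphi^2$ give $\Gamma\le(1+\alpha_*)/(1+\alpha)<1$. By (6) and (11), there is then $\rho<1$ such that
$$
|u_{t+1}|\le\rho|u_t|+C(\delta+d_t^3)
$$
whenever $|u_t|$ is small. A small constant $\delta$ and (13) give the conclusion.

For a monotone rule, $e_0,e_1\ge0$, so the left side of (23) is at most $(1-a^2)e_1^2$. The Cauchy–Schwarz inequality gives $ae_1^2\le E\varphi^2$, and (23) follows.

For a three-level rule, take $\varphi\in\{0,\pm1\}$ and put $q_j=P(\varphi\ne0\mid\xi^2=j)$. Then $E\varphi^2=aq_1+\bar aq_0$ and
$$
e_1^2-\chi^2\le\alpha_{\rm mon}E\varphi^2+2a\bar a\,|e_0e_1| .
$$
We have $|e_0|\le\sqrt{q_0}$. Jensen's inequality applied to $e^{\gamma|z|}$ on the event $\varphi\ne0$, and optimized over $\gamma$, gives $|e_1|\le q_1\sqrt{2\ln(2/q_1)}$. Let $b=\sqrt{2\ln(2/\bar a)}$.

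If $q_1\ge\bar a$, then $a|e_0e_1|\le b\,aq_1\le bE\varphi^2$. If $q_1<\bar a$, we use that $q\ln(2/q)$ increases on $(0,1/2]$ to get $|e_1|\le b\sqrt{\bar aq_1}$. Then
$$
a|e_0e_1|\le b\sqrt{aq_1\cdot\bar aq_0}\le bE\varphi^2 .
$$
In both cases (23) holds with $\alpha_*=\alpha_3$. ∎

The gain is already visible at $a=0.8$, the activity used for the flow diagrams in [3]. There $y$ equals $1/2$ or $-2$. Take $r=1.44$, and let $\varphi$ be the indicator of $\Theta>-1.2$ minus its mean. The normal distribution function and density at $1.2$ and $1.8$ give
$$
(Ey\varphi)^2>0.1153,\qquad E\varphi^2<0.1635,\qquad(Ew\varphi)^2<0.0105 .
$$
At $\alpha=0.42$ we obtain $\mathcal R_2(\varphi)>1.45$, so $r_Q\ge1.44$. Also $1-M_2(0,r_Q)\ge(Ey\varphi)^2/E\varphi^2>0.70$, so $\Lambda>1.12$. With Theorem 3(a), this yields
$$
0.42\le\alpha_F(0.8)\le0.65 .
$$
For orientation, [3] reports a $Q$-phase capacity of about $0.022$ at this activity and temperature $0.8$. It reports a retrieval capacity of about $0.119$ at $a\approx0.676$ and temperature $0.4$.

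Failure to focus does not mean that the signs are overloaded. In the limit $a\to1$, at $s=2$ and $\alpha\le1/4$,
$$
\mathcal R_1(\operatorname{sign}H)\longrightarrow\frac{\operatorname{erf}(1)^2}{\alpha+2e^{-2}/\pi}>2.1 .
$$
So for $a$ close to one and $\alpha_F<\alpha\le1/4$, the orbit of the complete cue $f_0=x$, $g_0=y$ keeps $s_t\ge2$ on all layers. In this range the network can carry signs that it is given, but no admissible rule recovers them from the silhouette within $e^{cN}$ layers.

## 5. Concluding remarks

For the Hebbian couplings of the layered BEG network, the recursion (18) gives the optimal performance of admissible neurons. It separates two features of the original model.

The small capacity of the $Q$ phase is due to the neuron rule. In [3] its boundary falls to zero at full activity. With deterministic self-controlled neurons, the capacity for keeping a silhouette diverges in that limit.

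The delay at the saddle point, by contrast, cannot be removed by any admissible rule. Focusing takes at least $(1-o(1))\ln N/\ln\Lambda$ layers below $\alpha_F$, and exponentially many above it. Near full activity, reaching $\alpha_F$ requires signals that are neither monotone nor three-level.

We have kept the couplings fixed and the number of states bounded as $N\to\infty$. We have not determined the depth needed at $\Lambda=1$, proved attainability at the non-regular loadings, or shown that the bounds in Theorem 3(b) are sharp.
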